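# Cross-Matching: The Exact Price of Almost Double Robustness in Conditional Independence Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Maxway conditional randomization test of Li and Liu (2023) tests $X\perp Y\mid Z$ using two learned summaries of the covariates, $h(Z)$ for $X$ and $g(Z)$ for $Y$. Its guarantee is only "almost" doubly robust: a product of two errors, plus a third term that pays for adjusting to the summaries. We determine what the best procedure can achieve with two such summaries. For arbitrary approximation errors at every resolution, and arbitrary numbers of labeled and unlabeled samples, we find the smallest detectable conditional covariance up to universal constants. A finite-sample valid test based on matched triples attains it. The lower bound uses a new multiscale prior that hides confounding from every pair of observations matched on one summary. It follows that a third term is unavoidable: with $K$ strata per summary, one summary can be exploited once $n\gg K^{1/2}$, but the two errors cannot be made to multiply until $n\gg K^{2/3}$. The outcome summary also reduces the required amount of unlabeled data by a polynomial factor, and a surrogate reduces it further. For Hölder links we obtain a new minimax exponent for the expected conditional covariance.

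## 1 Introduction

An analyst who asks whether a drug is associated with a disease, after adjusting for a full medical record, rarely knows how either variable depends on that record. Often, however, two summaries are available. One collects the features that drive prescription. The other, learned from billing codes or from another population, collects the features that drive the disease. Neither summary is exactly sufficient, and the functions linking them to the two variables are unknown.

This paper asks how small an effect can be distinguished from confounding with such information.

### 1.1 Background

The hypothesis of interest is
$$H_0:\quad X\perp Y\mid Z .$$
For continuous $Z$, no valid test has power without further assumptions (Shah and Peters, 2020). The model-X conditional randomization test (CRT) of Candès et al. (2018) assumes that the law of $X\mid Z$ is known. Errors in this law can enter its type-I error at first order (Berrett et al., 2020).

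Li and Liu (2023) proposed the Maxway CRT, which models $X$ through a summary $h(Z)$ and then adjusts for a summary $g(Z)$ of the outcome model. They bounded its type-I error inflation by
$$2\Delta_x\Delta_y+\Delta_{x|g,h}. \tag{1}$$
Here $\Delta_x$ and $\Delta_y$ measure the insufficiency of the summaries, and $\Delta_{x|g,h}$ is the error in learning $X$ given them. Their lower bound concerns their own procedure with an adversarial statistic.

Two questions remain. First, does every procedure pay a third term, and how large is it? The outcome summaries in their experiments have about ten coordinates, so nonparametric adjustment is far from free. Second, does adjusting $X$ for the outcome summary improve any rate? Niu et al. (2024) showed that the distilled CRT is already doubly robust, and Li and Liu found no rate advantage over it.

### 1.2 Our contribution

We answer both questions in a minimax formulation. Let $a_k$ be the error in $\mathbb E[X\mid Z]$ when $h$ is resolved into $2^k$ cells. Let $b_l$ be the error in $\mathbb E[Y\mid Z]$ when $g$ is resolved into $2^l$ cells. These sequences are arbitrary and need not tend to zero. Suppose that $(X,h)$ is recorded on $N$ units, $g$ on $M$ of them, and $Y$ on $n$ of those.

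Theorems 2 and 3 identify the minimax detectable conditional covariance $\epsilon^\star$ up to universal constants, with no logarithmic gap. Its formula is (6) below. A simpler expression, which exceeds it by at most the square root of a logarithm, is
$$\bar\epsilon=\inf_{k,l\ge0}\left\{a_kb_l+\sqrt{\frac1n\Big(1+\frac{2^k}{N}\Big)\Big(1+\frac{2^l}{M}\Big)}\right\}. \tag{2}$$
This is the counterpart of (1) for the best possible procedure. The two approximation errors multiply, and so do the two costs of adjustment.

The result has three main consequences.

1. **"Almost" cannot be removed.** Over a polynomial range of sample sizes, the best achievable error is the smaller of the two insufficiencies and not their product (Example 1).
2. **The outcome summary improves the rate.** The cost of resolving $g$ depends on $M$, although only $n$ outcomes are observed. In one example, root-$n$ inference needs $N\asymp n^4$ without this assistance, $N\asymp n^2$ with it, and $N\asymp n^{8/5}$ with a surrogate (Table 1).
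3. **Two summaries are harder than one.** When the two regressions are Hölder functions of different summaries, the low-smoothness minimax rate is polynomially slower than the classical rate of Robins et al. (2008, 2009). This holds even when both marginal densities are known (Theorem 4).

### 1.3 Related work

Minimax conditional independence testing was studied by Canonne et al. (2018) and Neykov et al. (2021). Kim et al. (2022) and Chen et al. (2026) proved product bounds for local permutation tests. These works use a single partition on which both conditional laws are nearly constant. In our setting this would be the common refinement of two partitions, which may contain no ties at all.

The closest lower bounds concern the expected conditional covariance. Robins et al. (2009) treated two Hölder regressions on the same covariate. Balakrishnan et al. (2023) showed that the product rate is optimal when only the errors of two fitted regressions are known. Bonvini et al. (2024) added smoothness conditions involving the fitted values. Gu et al. (2026), Gu (2026), and Hu and Simchi-Levi (2026) studied partially linear models in terms of the error budgets of black-box learners. Aradillas Fernandez et al. (2026) gave product conditions for inference with a learned representation. Our lower bound comes from a different source, the unknown dependence between two summaries, and it requires many scales at once.

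Our upper bounds build on known ideas. Sen et al. (2017) used nearest neighbors as resamples, and Shi et al. (2021) and Zhang et al. (2024) centered both variables with synthetic copies. Undersmoothed residual products go back to Donald and Newey (1994). Their doubly cross-fitted form is due to Newey and Robins (2018); see also McGrath and Mukherjee (2022) and McClean et al. (2024). Gastwirth et al. (1998) used the multiplication of two assignment biases in matched pairs.

The lower bound borrows two tools from other areas: a positivity argument of Shearer (1985), and path removal as in the Gaussian inequality of Newman (1975).

## 2 Method

### 2.1 Motivation: a simple model

Let $X,Y\in[-1,1]$. These may be bounded features of more general variables. Write
$$\mu_x(Z)=\mathbb E[X\mid Z],\quad \mu_y(Z)=\mathbb E[Y\mid Z],\quad \gamma(Z)=\operatorname{Cov}(X,Y\mid Z),\quad \theta=\mathbb E\gamma(Z).$$

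Suppose that $h(Z)$ and $g(Z)$ are independent and uniform on $K$ strata. Among $n$ units, about $n^2/K^2$ pairs agree in both summaries. Joint stratification therefore needs $n\gg K$.

Consider instead a unit $j$, a partner $i$ with the same $h$, and another partner $j'$ with the same $g$. Given the three covariate values,
$$\mathbb E\big[(X_j-X_i)(Y_j-Y_{j'})\big]=\gamma(Z_j)+\{\mu_x(Z_j)-\mu_x(Z_i)\}\{\mu_y(Z_j)-\mu_y(Z_{j'})\}. \tag{3}$$
The bias is a product, and there are about $n^3/K^2$ such triples. Our main result says that these triples carry all the usable information, up to constants.

### 2.2 Summaries and error profiles

We code the summaries as binary sequences $U=h(Z)$ and $V=g(Z)$ in $\mathbb B=\{-1,1\}^{\mathbb N}$. The digits may be the splits of a tree, or the interleaved binary digits of a vector. Write $u\sim_k u'$ if the first $k$ digits agree, and call the resulting classes *level-$k$ cells*. The maps $h$ and $g$ are fixed, or learned from independent data.

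An *error profile* is a nonincreasing sequence in $[0,2]$. Given profiles $a$ and $b$, we consider two models.

- **The model $\mathcal P_\infty(a,b)$.** The law of $Z$ is arbitrary. For all $k$, $|\mu_x(z)-\mu_x(z')|\le a_k$ whenever $h(z)\sim_k h(z')$. For all $l$, $|\mu_y(z)-\mu_y(z')|\le b_l$ whenever $g(z)\sim_l g(z')$.
- **The model $\mathcal P_2(a,b)$.** Each of $U$ and $V$ is uniform on $\mathbb B$, and their joint law is arbitrary. For all $k,l$, $\|\mu_x-\mathbb E[\mu_x\mid U_{1:k}]\|_2\le a_k$ and $\|\mu_y-\mathbb E[\mu_y\mid V_{1:l}]\|_2\le b_l$.

The limits of the profiles play the role of $\Delta_x$ and $\Delta_y$. Unlike (1), these models compare each conditional mean with its own summary.

There are $N$ i.i.d. units, and $3\le n\le M\le N$. We observe $(X_j,U_j)$ for $j\le N$, all of $Z_j$ for $j\le M$, and $Y_j$ for $j\le n$. The usual semi-supervised setting is $M=N$. The case $M=n$ describes procedures that use the unlabeled data only through $(X,h(Z))$.

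### 2.3 Cross-matching

A triple of distinct units $(i,j,j')$ with $j,j'\le M$ is *$\epsilon$-admissible* if, for some $k$ and $l$,
$$U_i\sim_k U_j,\qquad V_j\sim_l V_{j'},\qquad a_kb_l\le\epsilon .$$
A close match on one side can thus compensate for a poor match on the other.

**Algorithm 1 (Cross-matched test).**

*Input:* the data, profiles $a,b$, a tolerance $\epsilon$, and a level $\alpha$.

1. Randomly reorder the first $M$ units. Using only the summaries, and ignoring which units are labeled, greedily select a maximal family of disjoint $\epsilon$-admissible triples.
2. Retain the triples in which $j$ or $j'$ is labeled. Let $R$ be their number.
3. In each retained triple $\tau$, choose a labeled member of $\{j,j'\}$, by a fair coin if both are labeled. Let $\tilde Y_\tau$ be its outcome. Set $(X^+_\tau,X^-_\tau)=(X_j,X_i)$ if $j$ was chosen, and $(X_i,X_j)$ otherwise.

*Output:* reject $H_0$ if
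$$\Big|\sum_\tau (X^+_\tau-X^-_\tau)\tilde Y_\tau\Big|>\frac{R\epsilon}{2}+\sqrt{8R\log(2/\alpha)}. \tag{4}$$

## 3 Robustness and optimality

### 3.1 Conditions for exact validity

Cross-matching also gives a randomization test with an arbitrary statistic. The statistic may use the values $(X^+_\tau,X^-_\tau,\tilde Y_\tau)$ and the observed covariates of the retained triples. It may not use the record of which unit supplied $\tilde Y_\tau$. Let $p$ be its randomization $p$-value under independent fair swaps of $X^+_\tau$ and $X^-_\tau$.

Let $\mathcal F$ record all covariates in the new order, the selected triples, and the number of labeled units in each pair $\{j,j'\}$. Define the Hellinger distance by $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$.

**Proposition 1 (Arbitrary statistic).** *Let $X$ and $Y$ take values in any standard Borel spaces. Under $H_0$,*
$$\mathbb P(p\le\alpha\mid\mathcal F)\le\alpha+\Big\{\sum_{\tau=(i,j,j')}H^2(P_{X|Z_i},P_{X|Z_j})\,H^2(P_{Y|Z_j},P_{Y|Z_{j'}})\Big\}^{1/2}.$$

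The $p$-value is therefore exactly valid if either summary is sufficient at the matched resolution. There is no third term in this bound. The cost of adjustment appears instead in the number of available triples.

### 3.2 Upper bounds

Put $\underline k=\lceil\log_2N\rceil$ and $\underline l=\lceil\log_2M\rceil$. Define
$$\pi(\epsilon)=\sum_{k\ge\underline k,\ l\ge\underline l}2^{-(k-\underline k)-(l-\underline l)-2}\,\mathbf 1\{a_kb_l\le\epsilon\}, \tag{5}$$
$$\epsilon^\star=\epsilon^\star(n,M,N)=\min\{\epsilon>0:\ n\,\pi(\epsilon)\,\epsilon^2\ge1\}. \tag{6}$$
The function $\pi$ is nondecreasing and right-continuous, with $\pi(4)=1$. Hence the minimum exists and lies in $[n^{-1/2},4]$. One can read $n\pi(\epsilon)$ as the number of labeled triples with bias at most $\epsilon$.

**Theorem 2 (Upper bounds).** *Let the profiles and sample sizes be arbitrary.*

*(i) Algorithm 1 with $\epsilon=\epsilon^\star$ has level $\alpha$ at every null law in $\mathcal P_\infty(a,b)$. It has power at least $1-\beta$ at every law in $\mathcal P_\infty(a,b)$ with $\gamma(Z)\ge C\epsilon^\star$ almost surely, or with $\gamma(Z)\le-C\epsilon^\star$ almost surely. The constant $C$ depends only on $\alpha,\beta\in(0,1)$.*

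*(ii) There is an estimator with $\mathbb E(\hat\theta-\theta)^2\le C(\epsilon^\star)^2$ throughout $\mathcal P_2(a,b)$, where $C$ is universal.*

### 3.3 A lower bound

In the lower bounds we take $Z=(U,V)$, so the two summaries can take any pair of values.

**Theorem 3 (Lower bound).** *There is a universal $c>0$ such that the following holds for all profiles and sample sizes. There exist two priors on $\mathcal P_\infty(a,b)\cap\mathcal P_2(a,b)$, with $X,Y\in\{-1,1\}$, such that:*

- *$H_0$ holds under the first prior;*
- *$\gamma\equiv c\,\epsilon^\star$ under the second prior;*
- *the two marginal laws of the data are within total variation distance $1/4$.*

Every test of these hypotheses therefore has worst-case errors summing to at least $3/4$. With Theorem 2, this shows that $\epsilon^\star$ is the minimax detection boundary, and that
$$\inf_{\hat\theta}\ \sup_{\mathcal P_2(a,b)}\mathbb E|\hat\theta-\theta|\asymp\epsilon^\star .$$
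Appendix A.5 also verifies the relation to (2):
$$\epsilon^\star\le\bar\epsilon\le C\epsilon^\star\sqrt{\log\{en(\epsilon^\star)^2\}}. \tag{7}$$

The idea of the proof is as follows. Confounding placed at one pair of resolutions $(k,l)$ can be detected by matching on a single summary. We therefore spread it along a staircase in the $(k,l)$ plane, with alternating signs. The contributions cancel in every row and column, except for one row and one column that are too fine to be resolved. The staircase has an odd number of corners, so the total confounding does not cancel. Away from the two ends, only a unit matched on both sides can reveal it.

**Example 1 (Strata).** Let $n=M=N\le K$, with $K$ a power of two. The first $\log_2K$ digits of each summary encode a stratum, and the later digits are further features of $Z$. Suppose that $\mu_x$ varies by at most $\delta_x$ within $h$-strata, and $\mu_y$ by at most $\delta_y$ within $g$-strata. Thus $a_k=2$ for $2^k<K$ and $a_k=\delta_x$ otherwise, and similarly for $b$.

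The function $\pi$ vanishes below $\delta_x\delta_y$. It has order $(n/K)^2$ from there to $2\min(\delta_x,\delta_y)$, and order $n/K$ from there to $4$. Hence
$$\epsilon^\star\asymp\min\Big\{\delta_x\delta_y+\frac{K}{n^{3/2}},\ \ \min(\delta_x,\delta_y)+\frac{\sqrt K}{n},\ \ 1\Big\}.$$
For $K^{1/2}\ll n\le K^{2/3}$, nontrivial testing is possible, but no test achieves a product of errors.

### 3.4 Smooth links

Let $\mathcal H$ be the following model. The summaries $U$ and $V$ are uniform on $[0,1]^{d_x}$ and $[0,1]^{d_y}$, with unknown joint law. The regressions $\mu_x=\phi(U)$ and $\mu_y=\psi(V)$ lie in unit Hölder balls of orders $\sigma_x,\sigma_y>0$. Put
$$s_x=\frac{\sigma_x}{d_x},\qquad s_y=\frac{\sigma_y}{d_y},\qquad s=\max(s_x,s_y),\qquad \Lambda=\sqrt n\,N^{-s_x}M^{-s_y}.$$

**Theorem 4 (Hölder links).** *If $s_x\ne s_y$, then*
$$\inf_{\hat\theta}\ \sup_{\mathcal H}\mathbb E|\hat\theta-\theta|\asymp n^{-1/2}(1+\Lambda)^{1/(1+2s)}, \tag{8}$$
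*with constants depending only on the orders and dimensions. If $s_x=s_y$, the upper bound still holds, and the lower bound holds up to a power of $\log(e+\Lambda)$. The lower bounds remain true when the density of $(U,V)$ is restricted to $[1/2,2]$.*

In all cases, the root-$n$ rate is attainable if and only if $N^{s_x}M^{s_y}\gtrsim\sqrt n$.

For $n=M=N$ and $s_x+s_y<1/2$, the rate (8) is
$$n^{-(s+s_x+s_y)/(1+2s)}.$$
With one common uniform covariate, the rate is $n^{-2(s_x+s_y)/(1+2s_x+2s_y)}$ (Robins et al., 2008, 2009). That is (8) with $s$ replaced by $s_x+s_y$, and it is polynomially faster.

## 4 Consequences in practice

We now turn to the three scenarios considered by Li and Liu.

### 4.1 Semi-supervised learning

The value of adjusting $X$ for the outcome summary is the gap between $\epsilon^\star(n,n,N)$ and $\epsilon^\star(n,N,N)$.

The first quantity limits every method that uses the unlabeled sample only to model $X$ against $h(Z)$. This includes the CRT, the distilled CRT and the generalized covariance measure when they are fitted in that way, however they use the labeled sample. The second quantity is achieved by also evaluating $g$ on the unlabeled units. In the Hölder model, this replaces $N^{-s_x}n^{-s_y}$ by $N^{-s_x-s_y}$.

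### 4.2 Surrogate-assisted semi-supervised learning

Let $Y\in\{-1,1\}$ and $M=N$. Suppose that every unit also carries a surrogate $S\in[-1,1]$ with $S\perp Z\mid Y$. The law of $S\mid Y$ is unknown. Assume that $\mathbb P(Y=\pm1)\ge1/4$ and that
$$\big|\mathbb E[S\mid Y=1]-\mathbb E[S\mid Y=-1]\big|\ge c_S$$
for a fixed $c_S\in(0,1]$.

**Corollary 5.** *The minimax risk for $\theta$ over $\mathcal P_2(a,b)$ has order*
$$n^{-1/2}+\epsilon^\star(N,N,N),$$
*with constants depending only on $c_S$. The same holds over $\mathcal H$ for $s_x\ne s_y$, with (8) in place of $\epsilon^\star$ and constants also depending on the model.*

For the removal of confounding, such a surrogate is as useful as labeling every unit.

**Table 1.** Order of $N$ that is necessary and sufficient for the root-$n$ rate in $\mathcal H$, when $s_x\neq s_y$ and $s_x+s_y<1/2$. The example has Lipschitz links, $d_x=12$ and $d_y=6$.

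| Used on unlabeled units | Required $N$ | Example |
|---|---|---|
| $X,\ h$ | $n^{(1-2s_y)/(2s_x)}$ | $n^4$ |
| $X,\ h,\ g$ | $n^{1/(2s_x+2s_y)}$ | $n^2$ |
| $X,\ h,\ g,\ S$ | $n^{(1+2s)/(2s+2s_x+2s_y)}$ | $n^{8/5}$ |

### 4.3 Transfer learning

If a source population supplies only the summary $g$, Theorems 2 and 3 apply as they stand. At the other extreme, the source may supply $N_e$ independent draws from the target law of $(Y,Z)$.

**Corollary 6.** *Let $n\le N_e\le N=M$. With such a source sample, the minimax risk for $\theta$ over $\mathcal P_2(a,b)$ has order $n^{-1/2}+\epsilon^\star(N_e,N,N)$.*

## 5 Discussion

**Scope.** The optimality results concern the conditional covariance of two given bounded features, and they treat the profiles as known. Proposition 1 allows omnibus statistics, but we have not determined minimax rates against omnibus alternatives. The constants have not been optimized.

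**Overlapping summaries.** The lower bound takes the worst joint law of the two summaries. If they are known to share coordinates, faster rates may be possible. The transition from (8) to the common-covariate rate remains open.

**Learning the summaries.** We have conditioned on $h$ and $g$. Formula (6) suggests a criterion for training them: make $a_kb_l$ small at resolutions near $2^k=N$ and $2^l=M$.

## Appendix A: Proofs

### A.1 A counting lemma

**Lemma A1.** *For any law of $Z$, Algorithm 1 satisfies $\mathbb P\{R<c\,n\pi(\epsilon)\}\le C/\{n\pi(\epsilon)\}$, where $c,C>0$ are universal.*

*Proof.* Let $\bar U$ be the randomized probability integral transform of $U$ in the lexicographic order. It is uniform on $(0,1)$, and each level-$k$ cell corresponds to an interval of its values. Call a dyadic interval of length $2^{-k-2}$ *pure* if it lies within one of these intervals, up to endpoints. At most $2^k$ of the $2^{k+2}$ dyadic intervals are impure. Define $\bar V$ in the same way.

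Choose disjoint sets $J,J'\subset\{1,\dots,M\}$ of size $\lfloor M/3\rfloor$, and let $I$ contain all remaining units. Fix $(i,j,j')\in I\times J\times J'$ and levels $k\ge\underline k$, $l\ge\underline l$ with $a_kb_l\le\epsilon$. Consider the following three conditions.

1. The interval of length $2^{-k-2}$ containing $\bar U_j$ and the interval of length $2^{-l-2}$ containing $\bar V_j$ are pure.
2. The numbers $\bar U_i,\bar U_j$ share exactly $k+2$ leading digits, and $\bar V_j,\bar V_{j'}$ share exactly $l+2$.
3. No unit outside the triple shares $\underline k+2$ leading digits with $\bar U_j$. No such unit among the first $M$ shares $\underline l+2$ leading digits with $\bar V_j$.

Their successive conditional probabilities are at least $1/2$, $2^{-k-l-6}$ and $1/2$. Together they imply admissibility, and the resulting events are disjoint for different $(k,l)$.

Distinct triples satisfying these conditions are disjoint. Indeed, by condition 3, sharing $i$ or $j'$ forces the same $j$, and sharing $j$ forces the same $i$ and $j'$. So the largest size $R_{\max}$ of a disjoint admissible family satisfies
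$$\mathbb ER_{\max}\ge|I||J||J'|\,2^{-\underline k-\underline l-6}\pi(\epsilon)\ge cM\pi(\epsilon).$$

Deleting one unit lowers $R_{\max}$ by at most one, and does so for at most $3R_{\max}$ units. The Efron–Stein inequality gives $\operatorname{Var}R_{\max}\le3\mathbb ER_{\max}$.

A maximal family has at least $R_{\max}/3$ triples. Given the family, the number of its triples with $j$ labeled is hypergeometric. Its mean is $n/M$ times the size of the family, and its variance is at most its mean. Two applications of Chebyshev's inequality finish the proof. ∎

### A.2 Proof of Proposition 1

After the reordering, the labeled set is a uniform $n$-subset of the first $M$ units, independent of the complete data. Exchanging $j$ and $j'$ in this subset preserves its law. Given $\mathcal F$, the choices in step 3 are therefore independent fair coins, independent of all $X$ and $Y$ values.

For one triple, let $P$ be the density of $P_{X|Z_j}\otimes P_{X|Z_i}$, and let $P'$ be the density with the factors exchanged. Let $Q$ and $Q'$ be the densities of $P_{Y|Z_j}$ and $P_{Y|Z_{j'}}$. Under $H_0$, the density of $(X^+,X^-,\tilde Y)$ is
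$$f=\tfrac12(PQ+P'Q')=f_0+\tfrac14(P-P')(Q-Q'),\qquad f_0=\tfrac14(P+P')(Q+Q').$$
The density $f_0$ is invariant under the swap, so $p$ is valid when every triple follows its $f_0$. Moreover,
$$\chi^2(f\,\|\,f_0)=\frac14\int\frac{(P-P')^2}{P+P'}\int\frac{(Q-Q')^2}{Q+Q'}\le H^2(P,P')\,H^2(Q,Q'),$$
and $H^2(P,P')\le2H^2(P_{X|Z_i},P_{X|Z_j})$. Bound each Kullback–Leibler divergence by $\chi^2$, sum over the independent triples, and apply Pinsker's inequality. ∎

### A.3 Proof of Theorem 2

**Part (i).** Given $\mathcal F$, the summands in (4) are independent and lie in $[-2,2]$. By (3) and the fair choice between $j$ and $j'$, each has mean within $\epsilon/2$ of $\gamma(Z_j)/2$. Hoeffding's inequality gives the level.

Suppose that $\gamma\ge\gamma_0$; the negative case is symmetric. By Hoeffding's inequality again, the conditional power is at least $1-\beta/2$ once
$$\sqrt R\,(\gamma_0/2-\epsilon^\star)>\sqrt{8\log(2/\alpha)}+\sqrt{8\log(2/\beta)}.$$
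By Lemma A1 and (6), $R\ge c/(\epsilon^\star)^2$ except with probability $C(\epsilon^\star)^2$. If this bound is at most $\beta/2$, the claim follows. Otherwise $\epsilon^\star$ is bounded below in terms of $\beta$. A large enough constant in the theorem then makes the alternative empty, since $|\gamma|\le1$.

**Part (ii).** For a triple $\tau=(i,j,j')$, let $\kappa$ be the number of leading digits shared by $U_i,U_j$. Let $\kappa'$ be the number shared by $V_j,V_{j'}$. Put
$$W_\tau=\mathbf 1\{\kappa\ge\underline k,\ \kappa'\ge\underline l,\ a_\kappa b_{\kappa'}\le\epsilon^\star\},\qquad \bar W=\mathbb EW_\tau=2^{-\underline k-\underline l}\pi(\epsilon^\star).$$
Let $Y^o_j=Y_j\mathbf 1\{j\le n\}$ and $D=n(M-1)(N-2)\bar W\asymp n\pi(\epsilon^\star)$. Define
$$\hat\theta=\frac1D\sum_\tau W_\tau\,(X_j-X_i)(Y^o_j-Y^o_{j'}), \tag{A1}$$
where the sum runs over all triples of distinct units with $j,j'\le M$.

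There are $n(M-1)(N-2)$ triples with $j$ labeled, and equally many with $j'$ labeled. Hence
$$\mathbb E\hat\theta=\mathbb E\big[W_\tau(X_j-X_i)(Y_j-Y_{j'})\big]/\bar W .$$
Because the marginals are uniform, $(\kappa,\kappa')$ is independent of each one of $Z_i,Z_j,Z_{j'}$. Given $(\kappa,\kappa')=(k,l)$, the two differences in (3) thus have $L^2$ norms at most $2a_k$ and $2b_l$. By the Cauchy–Schwarz inequality, the bias is at most $4\epsilon^\star$.

For the variance, we claim that
$$\sum_{\tau':\,\tau'\cap\tau\ne\emptyset}\mathbb E[W_{\tau'}\mid\text{the units of }\tau]\le C. \tag{A2}$$
There are boundedly many patterns of overlap. In each pattern, the new units of $\tau'$ can be added one at a time, each linked to a unit already present. A link through $U$ has probability $2^{-\underline k}$ and at most $N$ candidates. A link through $V$ has probability $2^{-\underline l}$ and at most $M$ candidates. Each pattern therefore contributes at most one, which proves (A2).

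Each summand in (A1) is bounded in absolute value by $4W_\tau$, and vanishes unless $j$ or $j'$ is labeled. Disjoint triples are independent. So (A2) and its expectation give $\operatorname{Var}\hat\theta\le C/D\le C'(\epsilon^\star)^2$. ∎

### A.4 The staircase prior

Let $r$ be a large universal integer, chosen in Step 4 below. A *staircase of height* $\vartheta>0$ consists of levels
$$k_1>\dots>k_T\ge\underline k+r,\qquad \underline l+r\le l_1<\dots<l_T,$$
and positive amplitudes $A_t,B_t$ with $\sum_tA_t\le1/4$ and $\sum_tB_t\le1/4$. We require that the numbers
$$\rho_{t,t}=\frac{\vartheta}{A_tB_t}\quad(t\le T),\qquad \rho_{t+1,t}=-\frac{\vartheta}{A_{t+1}B_t}\quad(t<T) \tag{A3}$$
have absolute value at most $1/4$. In particular, $\vartheta\le1/64$.

**A density on signs.** Arrange $2T$ sign variables on the path
$$\xi_1-\zeta_1-\xi_2-\zeta_2-\dots-\xi_T-\zeta_T,$$
and give the edge $\xi_t\zeta_{t'}$ the weight $\rho_{t,t'}$. For $p\le q$, define
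$$w^{[p,q]}(\xi,\zeta)=\sum_{\mathfrak m}\ \prod_{\xi_t\zeta_{t'}\in\mathfrak m}\rho_{t,t'}\,\xi_t\zeta_{t'} .$$
The sum runs over all matchings of the subpath from $\xi_p$ to $\zeta_q$, including the empty one. Put $w=w^{[1,T]}$.

These polynomials are positive, whatever the signs of the weights. Indeed, the polynomial of the first $i$ vertices satisfies $w_i=w_{i-1}+e_iw_{i-2}$ with $|e_i|\le1/4$, so $w_i\ge w_{i-1}/2>0$ by induction. Each polynomial averages to one over $\xi$ alone, and over $\zeta$ alone. Also,
$$|w-1|\le\exp\Big(\sum|\rho_{t,t'}|\Big)-1. \tag{A4}$$

**The two priors.** Draw an independent fair *hidden sign* $\omega_{t,c}$ for each $t$ and each level-$k_t$ cell $c$. Do the same with signs $\omega'_{t,c}$ for the level-$l_t$ cells. Set
$$\xi_t(u)=\omega_{t,u_{1:k_t}}\,u_{k_t+1},\qquad \zeta_t(v)=\omega'_{t,v_{1:l_t}}\,v_{l_t+1}.$$

For Theorem 4 we also need cutoffs. Let $F\subset\mathbb B$ be a fixed set that does not depend on the digits in positions $k_t+1$. Let $\chi_t:\mathbb B\to[0,1]$ be fixed functions equal to one on $F$. Define $F'$ and $\chi'_t$ likewise for $v$. For Theorem 3, simply take $F=F'=\mathbb B$. Put
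$$\phi=\sum_tA_t\chi_t\xi_t,\qquad \psi=\sum_tB_t\chi'_t\zeta_t .$$

Under both priors, $(U,V)$ has density $w(\xi(u),\zeta(v))$ on $F\times F'$ and density one elsewhere. Both marginals are exactly uniform for every value of the hidden signs. Given $(U,V)$, the pair $(X,Y)\in\{-1,1\}^2$ has mass function $f^\pm/4$, where
$$f^+=(1+x\phi)(1+y\psi),\qquad f^-=(1+x\phi)(1-y\psi)+2\vartheta xy\,\mathbf 1_{F\times F'} .$$
Both functions lie in $[1/2,2]$. Under $f^+$ the null holds. Under $f^-$ the regressions are $\phi$ and $-\psi$, and $\gamma=2\vartheta\mathbf 1_{F\times F'}$.

Let $\bar P^\pm$ be the two marginal laws of the data. Define
$$\lambda_t=2^{\underline k-k_t},\qquad \lambda'_t=2^{\underline l-l_t},\qquad \lambda_{T+1}=\lambda'_0=1,\qquad \Pi=\sum_{t=0}^T\lambda_{t+1}\lambda'_t .$$

**Proposition A2.** *For a suitable universal $r$, every staircase satisfies*
$$d_{\rm TV}(\bar P^+,\bar P^-)\le\tfrac18+C\vartheta\sqrt{n\Pi}.$$
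*The constant $C$ is universal; in particular, it does not depend on $T$.*

*Proof.* **Step 1: reduction to a forest.** Call $(U_1,\dots,U_N,V_1,\dots,V_M)$ the *design*. Call the $U$-cells of level $\underline k+r$ and the $V$-cells of level $\underline l+r$ *coarse*. Form a bipartite multigraph on the coarse cells, in which unit $j\le M$ is an edge joining its two cells. Attach each unit $j>M$ to its coarse $U$-cell. We identify a component with its set of units.

Let $\mathcal E$ be the event that this multigraph is a forest. If all design variables are independent and uniform, the expected number of cycles of length $2i$ is at most
$$\big(M^2\,2^{-\underline k-\underline l-2r}\big)^i\le2^{-2ri}.$$
Thus $\mathcal E$ has uniform probability at least $7/8$ for $r\ge2$.

Call unit $j$ *active* if $j\le M$ and $(U_j,V_j)\in F\times F'$. Let $w_j=w(\xi(U_j),\zeta(V_j))$ for active units, and $w_j=1$ otherwise. Let $f^\pm_j$ be $f^\pm$ evaluated at unit $j$, with $y_j=0$ when $j>n$. Write $\mathbb E_\omega$ for the average over all hidden signs. Relative to the uniform law, the data have density $\mathbb E_\omega\prod_jw_jf^\pm_j$, and the design has density $\mathbb E_\omega\prod_jw_j$.

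On $\mathcal E$, every component $\Gamma$ satisfies
$$\mathbb E_\omega\prod_{j\in\Gamma}w_j=1. \tag{A5}$$
To see this, average over the hidden signs of a leaf cell, which removes its edge, and repeat.

The design therefore has the same law under both priors, and this law agrees with the uniform law on $\mathcal E$. Different components use different hidden signs. Given a design in $\mathcal E$, the responses of different components are thus independent, with densities
$$L^\pm_\Gamma=\mathbb E_\omega\prod_{j\in\Gamma}w_jf^\pm_j\ \ge\ 2^{-|\Gamma|}.$$

**Step 2: cancellation along the staircase.** For $j\le M$, call $\xi_t(U_j)$ *private* if no other unit lies in its level-$k_t$ cell. Call $\zeta_t(V_j)$ private if no other unit among the first $M$ lies in its level-$l_t$ cell. Since the cells are nested, there are $t^-_j,t^+_j\in\{0,\dots,T\}$ such that
$$\xi_t\text{ is private}\iff t\le t^-_j,\qquad \zeta_t\text{ is private}\iff t>t^+_j .$$
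A private sign occurs only in the factor of unit $j$, so it can be averaged out within that factor.

Let $j$ be active, let $p<q$, and suppose that $\xi_p$ and $\xi_{p+1}$ are private. We claim that $w^{[p,q]}$ can be replaced by $w^{[p+1,q]}$ in the factor of unit $j$ without changing $L_\Gamma^\pm$.

Let $w'$ be the average of $w^{[p+1,q]}$ over $\xi_{p+1}$. Splitting the matchings according to the partner of $\zeta_p$ gives
$$w^{[p,q]}-w^{[p+1,q]}=\zeta_p\big\{\rho_{p,p}\,\xi_p\,w^{[p+1,q]}+\rho_{p+1,p}\,\xi_{p+1}\,w'\big\}.$$
This difference has mean zero over $(\xi_p,\xi_{p+1})$. Its product with $\phi$ has mean
$$\zeta_p\,w'\,(\rho_{p,p}A_p+\rho_{p+1,p}A_{p+1})=0$$
by (A3). Since $f^\pm$ is affine in $\phi$, the claim follows.

In the same way, $w^{[p,q]}$ can be replaced by $w^{[p,q-1]}$ when $\zeta_{q-1}$ and $\zeta_q$ are private. This uses $\rho_{q,q}B_q+\rho_{q,q-1}B_{q-1}=0$.

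Put $\nu_j=(t^+_j-t^-_j+1)_+$. We shorten the window of every active unit as follows.

- If $\nu_j\ge1$, shorten it to $[\max(t^-_j,1),\min(t^+_j+1,T)]$. This subpath has at most $2\nu_j+1$ edges.
- If $\nu_j=0$, shorten it to $[p,p]$ with $p=t^-_j$. Both $\xi_p$ and $\zeta_p$ are then private.

From now on $w_j$ denotes the shortened polynomial. Identity (A5) still holds.

When $\nu_j=0$, averaging $w_jf^\pm_j$ over $(\xi_p,\zeta_p)$ gives
$$(1+x\phi_0)(1\pm y\psi_0)+\vartheta xy,\qquad \phi_0=\phi-A_p\xi_p,\quad \psi_0=\psi-B_p\zeta_p .$$
An inactive unit contributes $(1+x\phi)(1\pm y\psi)$. Reversing all the signs $\omega'$ exchanges the two versions of each of these factors.

Let $\nu_\Gamma$ be the largest $\nu_j$ over the units $j\le M$ of $\Gamma$, or zero if there are none. We conclude that
$$L^+_\Gamma=L^-_\Gamma\quad\text{if }\nu_\Gamma=0\text{ or }\Gamma\text{ has no labeled unit}. \tag{A6}$$
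The second case holds because $f^+_j=f^-_j$ when $y_j=0$.

**Step 3: the remaining components.** Let $m=|\Gamma|$ and $\nu_\Gamma\ge1$. For $I\subset\Gamma$ and a set $J$ of labeled units of $\Gamma$, define
$$\mathcal M(I,J)=\mathbb E_\omega\Big[\prod_{j\in\Gamma}w_j\prod_{i\in I}\phi(U_i)\prod_{j\in J}\psi(V_j)\Big].$$
We claim that
$$|\mathcal M(I,J)|\le3m^2\nu_\Gamma\vartheta\qquad\text{when }|J|\text{ is odd}. \tag{A7}$$

Expand all the factors. A term chooses one matching for each active unit, and one summand of $\phi$ or $\psi$ for each member of $I$ or $J$. Represent it as a graph whose vertices are the hidden signs. The matchings supply the edges, and each chosen summand places a *mark* on a vertex.

The *weight* of a term is the product of $|\rho|$ over its edges and of the amplitudes over its marks. A term survives the expectation only if, at every vertex, the degree plus the number of marks is even. Call such a term *even*. Its contribution is at most its weight in absolute value.

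For any $(I,J)$, the total weight of the even terms is at most one. Indeed, it equals the value of $\mathcal M(I,J)$ after each $\rho$ is replaced by $|\rho|$, and each cutoff and each digit factor $u_{k_t+1},v_{l_t+1}$ is replaced by one. After this replacement $\prod_jw_j$ is still positive and satisfies (A5), while $|\phi|,|\psi|\le1$.

Now let $|J|$ be odd. Each connected piece of an even term has an even number of marks. Some piece has an odd number of marks from $J$, so it also has a mark from $I$. Hence a simple path joins the mark of some $i\in I$ to the mark of some $j\in J$. Deleting this path and these two marks leaves an even term for $(I\setminus\{i\},J\setminus\{j\})$. By the preceding paragraph, $|\mathcal M(I,J)|$ is at most the total weight of all such marked paths.

Consecutive edges of a path come from different units, because each unit supplies a matching. The path therefore projects to a non-backtracking walk in the forest, from the coarse $U$-cell of $i$ to the coarse $V$-cell of $j$. This walk is unique. Given $(i,j)$, its length $2e+1$ and its sequence of units are thus fixed.

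There are at most $2\nu_\Gamma+1\le3\nu_\Gamma$ choices for the first edge, and at most two for each later edge. If the path visits $\xi_{t_0},\zeta_{t'_0},\xi_{t_1},\dots,\xi_{t_e},\zeta_{t'_e}$, then by (A3) its weight is
$$A_{t_0}B_{t'_e}\prod_{v=0}^e|\rho_{t_v,t'_v}|\prod_{v=1}^e|\rho_{t_v,t'_{v-1}}|=\vartheta\prod_{v=1}^e\rho_{t_v,t'_{v-1}}^2\le\vartheta\,16^{-e}.$$
Summing over at most $m^2$ pairs $(i,j)$, and at most $3\nu_\Gamma4^e$ paths for each pair, proves (A7).

Dropping the terms $2\vartheta xy$ from all the $f^-_j$ changes $L^-_\Gamma$ by at most $\vartheta m2^m$. The remaining difference between the two likelihoods is
$$2\sum_{I,\,J:\,|J|\text{ odd}}\mathcal M(I,J)\prod_{i\in I}x_i\prod_{j\in J}y_j .$$
Hence $|L^+_\Gamma-L^-_\Gamma|\le7m^24^m\nu_\Gamma\vartheta$. Since $L^-_\Gamma\ge2^{-m}$,
$$\mathrm{KL}(L^+_\Gamma\,\|\,L^-_\Gamma)\le\chi^2(L^+_\Gamma\,\|\,L^-_\Gamma)\le C_0^{\,m}\,\nu_\Gamma^2\,\vartheta^2, \tag{A8}$$
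where $C_0$ is a numerical constant that does not depend on $r$.

**Step 4: summing over components.** Let $\Gamma_j$ be the component of unit $j$. By (A6) and (A8), the conditional divergence given a design in $\mathcal E$ is at most
$$\vartheta^2\sum_{j\le M}\nu_j^2\,C_0^{|\Gamma_j|}\,\big|\Gamma_j\cap\{1,\dots,n\}\big| .$$
We average this over $\mathcal E$, where the design is uniform and the first $M$ units are exchangeable. The last factor can then be replaced by the upper bound $(n/M)|\Gamma_j|$. With $C_1=2C_0$, the average is at most
$$n\vartheta^2\,\mathbb E\big[\nu_1^2\,C_1^{|\Gamma_1|}\,\mathbf 1_{\mathcal E}\big]. \tag{A9}$$

The number $\nu_1$ counts the $t$ with $t_1^-\le t\le t_1^+$. Therefore
$$\nu_1^2\le2\sum_{0\le t\le t'\le T}\mathbf 1\{t^-_1\le t,\ t^+_1\ge t'\}.$$
Unless $t=T$, the event indexed by $(t,t')$ requires another unit in the level-$k_{t+1}$ cell of $U_1$. Unless $t'=0$, it requires another unit among the first $M$ in the level-$l_{t'}$ cell of $V_1$. On $\mathcal E$ these two witnesses are distinct. Summed over the choices of distinct witnesses, the probability of these coincidences is at most $\lambda_{t+1}\lambda'_{t'}$.

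Condition on the locations of unit 1 and its witnesses. Suppose that $\Gamma_1$ has at least $e$ further units. A breadth-first search then lists $e$ of them, each attached to one of the two coarse cells of an earlier unit.

The attachment slots form a nondecreasing sequence of length $e$ with at most $2(e+3)$ possible values. There are at most $2^{3e+6}$ such sequences. For a fixed sequence, each attachment contributes at most $2^{-r}$ after summing over the identity of the new unit. The conditional probability is thus at most $64(8\cdot2^{-r})^e$.

Choose $r$ with $2^r\ge16C_1$. Then the conditional mean of $C_1^{|\Gamma_1|}$ is bounded by a universal constant. Since $\sum_{t'\ge t}\lambda'_{t'}\le2\lambda'_t$, the quantity (A9) is at most $Cn\vartheta^2\Pi$. Pinsker's and Jensen's inequalities, together with $\mathbb P(\mathcal E^c)\le1/8$, complete the proof. ∎

### A.5 Proof of Theorem 3 and of (7)

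Let $\epsilon=\epsilon^\star/2$ and $\bar\pi=1/(n\epsilon^2)$, so that $\pi(\epsilon)<\bar\pi$. Let $\vartheta=c\epsilon$, with $c$ a small universal constant.

**The parametric case.** Suppose that $\bar\pi\ge2^{-2r}$. Let $(U,V)$ be uniform and independent of $(X,Y)$. Compare the mass functions
$$\tfrac14\qquad\text{and}\qquad\tfrac14(1+2\vartheta xy). \tag{A10}$$
Only labeled units are informative. The total variation distance is at most $\sqrt{2n}\,\vartheta\le\sqrt2\,2^rc$, which is at most $1/4$ for small $c$.

**The staircase case.** Suppose that $\bar\pi<2^{-2r}$. Round each positive $a_k$ and $b_l$ down to a power of two, obtaining $\tilde a_k$ and $\tilde b_l$. Zeros are left unchanged. Let
$$\mathcal B=\{(k,l):\tilde a_k\tilde b_l>\epsilon/4\}.$$
This set is closed downwards, and $a_kb_l\le\epsilon$ outside it.

Let $m\ge r$ be the largest integer with $2^{-m-r}>\bar\pi$. Consider the box
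$$[\underline k+r,\underline k+m]\times[\underline l+r,\underline l+m].$$
Its corners $(\underline k+m,\underline l+r)$ and $(\underline k+r,\underline l+m)$ belong to $\mathcal B$, since otherwise $\pi(\epsilon)\ge2^{-m-r}$.

List the maximal elements of the intersection of $\mathcal B$ with the box as $(k_t,l_t)$, with $k_t$ decreasing and $l_t$ increasing. Then $k_1=\underline k+m$ and $l_T=\underline l+m$. Put
$$A_t=\tilde a_{k_t}/16,\qquad B_t=\tilde b_{l_t}/16 .$$

The point $(k_t,l_{t+1})$ lies outside $\mathcal B$, while $(k_t,l_t)$ and $(k_{t+1},l_{t+1})$ lie inside. Since the amplitudes are powers of two, $A_{t+1}\ge2A_t$ and $B_t\ge2B_{t+1}$. Hence, for every $k$ and $l$,
$$\sum_{t:\,k_t\ge k}A_t\le a_k/8\le1/4,\qquad \sum_{t:\,l_t\ge l}B_t\le b_l/8\le1/4. \tag{A11}$$
Also $A_{t+1}B_t\ge A_tB_t>\epsilon/1024$. We thus have a staircase whenever $c\le2^{-12}$.

Take $F=F'=\mathbb B$. The function $\xi_t$ is constant on level-$k$ cells when $k_t<k$, and similarly for $\zeta_t$. By (A11), both priors are supported on $\mathcal P_\infty(a,b)\cap\mathcal P_2(a,b)$.

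For $1\le t<T$, the point $(k_{t+1}+1,l_t+1)$ lies in the box and is not below any maximal element. It is therefore outside $\mathcal B$, and it contributes $\lambda_{t+1}\lambda'_t/16$ to $\pi(\epsilon)$. The two end terms of $\Pi$ equal $2^{-m}\le2^{r+1}\bar\pi$. Thus
$$\Pi\le(16+2^{r+2})\bar\pi .$$
Proposition A2 gives a total variation distance of at most $1/8+Cc$, which is at most $1/4$ for small $c$. Under the second prior, $\gamma\equiv2\vartheta=c\epsilon^\star$. ∎

**Proof of (7).** If $\epsilon\ge a_kb_l$, monotonicity of the profiles gives
$$\pi(\epsilon)\ge\{(1+2^k/N)(1+2^l/M)\}^{-1}.$$
Hence $\epsilon^\star\le\bar\epsilon$.

Conversely, let $m$ be the least value of $k-\underline k+l-\underline l$ among the nonzero terms of $\pi(\epsilon^\star)$. Then $\pi(\epsilon^\star)\le(m+2)2^{-m-1}$, so $2^m\le(m+2)n(\epsilon^\star)^2$. This implies $m+2\le C\log\{en(\epsilon^\star)^2\}$. Finally, $\bar\epsilon\le\epsilon^\star+3\sqrt{2^m/n}$. ∎

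### A.6 Proof of Theorem 4

Identify $[0,1]^d$ with $\mathbb B$ by interleaving binary digits. Level-$k$ cells are then boxes with sides of order $2^{-k/d}$. We assume $s_x\ge s_y$. In the other case, exchange the two sides and reverse the staircase. Neither the variance bound below nor the bound of Proposition A2 changes form.

**Upper bound.** Let $G_x$ be the kernel of the orthogonal projection onto functions that are polynomials of degree at most $\lfloor\sigma_x\rfloor$ on each level-$k$ cell. It reproduces constants, and
$$|G_x(u,u')|\le C2^k\mathbf 1\{u\sim_ku'\},\qquad \|\phi-G_x\phi\|_\infty\le C2^{-ks_x}.$$
Define $G_y$ similarly at level $l$. In (A1), replace $W_\tau/\bar W$ by $G_x(U_j,U_i)G_y(V_j,V_{j'})$.

The bias is $\mathbb E[(\phi-G_x\phi)(U)(\psi-G_y\psi)(V)]$, which is $O(2^{-ks_x-ls_y})$. For $k\ge\underline k$ and $l\ge\underline l$, the argument of (A2) bounds the variance by $C2^{k+l}/(nMN)$. Taking $l=\underline l$ and $2^{k-\underline k}\asymp(1+\Lambda)^{2/(1+2s)}$ gives (8).

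**Lower bound.** For $\Lambda\le1$, use (A10) with $\vartheta=cn^{-1/2}$. Now let $\Lambda>1$.

*Levels.* Fix integers $e_x,e_y>\max(d_x,d_y)$. If $s_x>s_y$, choose them with $e_x<e_y$ and $e_xs_x>e_ys_y$. If $s_x=s_y$, take $e_x=e_y$. Choose $T\ge1$ with $2^{e_xT(s+1/2)}\asymp\Lambda$, and put
$$k_t=\underline k+r+e_x(T-t),\qquad l_t=\underline l+r+e_y(t-1).$$
Then
$$\Pi\le C\,2^{-e_xT}\sum_{t=0}^T2^{-(e_y-e_x)t}. \tag{A12}$$

*Cutoffs.* Call the positions $k_t+1$ *signal positions*. Since $e_x>d_x$, no two consecutive digits of one coordinate are both in signal positions. Let $J_t=\lceil\log_2(8d_xt^2)\rceil$. Define $F$ by requiring, for every $t$ and every coordinate, that the first $J_t$ non-signal digits of that coordinate after position $k_t+1$ are not all equal.

The set $F$ does not depend on the signal digits. Its measure is at least $1-\sum_td_x2^{1-J_t}\ge1/2$. The digits just examined lie among the next $2J_t$ digits of their coordinate. So each point of $F$ is at distance at least $ct^{-4}2^{-k_t/d_x}$ from the boundary of its level-$(k_t+1)$ box.

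Rescaling a fixed smooth cutoff gives functions $\chi_t$ that equal one on $F$ and vanish near those boundaries. The Hölder norm of $\chi_t\xi_t$ is at most $Ct^{4\sigma_x}2^{k_ts_x}$. Construct $F'$ and $\chi'_t$ in the same way.

*Amplitudes.* Put
$$A_t=c\,t^{-4\sigma_x-2}\,2^{-k_ts_x},\qquad B_t=c\,t^{-4\sigma_y-2}\,2^{-l_ts_y}.$$
For small $c$, the functions $\phi$ and $\psi$ lie in the unit Hölder balls, and each amplitude sequence sums to at most $1/4$. With $\vartheta_0=N^{-s_x}M^{-s_y}2^{-e_xs_xT}$, we have
$$A_tB_t,\ A_{t+1}B_t\ \ge\ c\,\vartheta_0\,t^{-C}\,2^{(e_xs_x-e_ys_y)t}. \tag{A13}$$
The choice of $T$ gives $\vartheta_0\asymp n^{-1/2}\Lambda^{1/(1+2s)}$ and $n\vartheta_0^2\,2^{-e_xT}\asymp1$.

If $s_x>s_y$, take $\vartheta=c'\vartheta_0$. If $s_x=s_y$, take $\vartheta=c'\vartheta_0T^{-C'}$ with $C'$ large. For small $c'$, (A13) gives $\sum|\rho|\le1/4$ in both cases. So we have a staircase, and by (A4) the density of $(U,V)$ lies in $[1/2,2]$.

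By (A12) and Proposition A2, the two mixtures are within total variation distance $1/4$. Their values of $\theta$ differ by $2\vartheta|F||F'|\ge\vartheta/2$. Since $T\le C\log(e+\Lambda)$, both lower bounds follow. ∎

### A.7 Proofs of Corollaries 5 and 6

**Corollary 5.** Write $\mathbb E[S\mid Y]=c_0+c_1Y$, where $c_S/2\le|c_1|\le1$. Then $\mathbb E[S\mid Z]=c_0+c_1\mu_y$, which satisfies the same approximation bounds as $\mu_y$. Theorem 2(ii), applied to $(X,S,Z)$, estimates $\theta_S=\mathbb E\operatorname{Cov}(X,S\mid Z)$ at rate $\epsilon^\star(N,N,N)$. Moreover,
$$\theta=\mathbb E[XY]-\frac{\mathbb E[XS]-c_0\mathbb EX-\theta_S}{c_1}.$$
The labeled sample estimates every other quantity here with root mean squared error $O(n^{-1/2})$. The plug-in estimator, truncated to $[-1,1]$, attains the stated rate.

For the lower bound, taking $S=Y$ in Theorem 3 gives the term $\epsilon^\star(N,N,N)$. For the term $n^{-1/2}$, let $(X,Y,S)\in\{-1,1\}^3$ be independent of $Z$, with mass $(1+yy'/2+\vartheta xy)/8$ at $(x,y,y')$. The law of $(X,S,Z)$ does not depend on $\vartheta$. So $\vartheta=0$ and $\vartheta=cn^{-1/2}$ give data laws within total variation distance $1/4$.

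For $\mathcal H$, use the estimator and priors of Theorem 4 instead. ∎

**Corollary 6.** Define $W_\tau$ as in Appendix A.3, using $\epsilon^\star=\epsilon^\star(N_e,N,N)$. The bias calculation there shows that
$$\mathbb E\big[W_\tau(X_iY_j+X_jY_{j'}-X_iY_{j'})\big]/\bar W$$
is within $4\epsilon^\star$ of $\mathbb E[\mu_x\mu_y]$. No product here uses $X$ and $Y$ from the same unit.

Average each product over the triples in which the unit supplying $Y$ comes from the source, and the other two units come from the target. The argument of (A2) bounds each variance by $C/\{N_e\pi(\epsilon^\star)\}$. Subtracting the resulting estimate from the labeled average of $XY$ gives the upper bound.

For the lower bound, the two laws in (A10) have the same $(X,Z)$ and $(Y,Z)$ marginals, which gives the term $n^{-1/2}$. Next, reveal $X$ on the source units. The resulting experiment is no more informative than the one with sample sizes $(2N_e,2N,2N)$. Doubling all three sizes multiplies $n\pi(\epsilon)$ by at most $8$, so it reduces $\epsilon^\star$ by a factor of at most $\sqrt8$. Theorem 3 gives the remaining term. ∎
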